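# The Step-Size Threshold of Gradient Tracking over Directed Networks with Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how large the step-size of R-ADD-OPT, a gradient tracking method based on ratio consensus, can be when the delays of a directed network vary arbitrarily up to a bound $\tau$. Makridis et al. proved convergence for constant delays and left the time-varying case open. Let $L$ be the smoothness constant of the costs, and let $y_{\min}$ be the smallest ratio-consensus weight that the delays can produce. For every strongly connected network, we prove linear convergence for all step-sizes up to $e^{-C\sqrt\tau}y_{\min}/L$. For large $\tau$, we prove divergence at a step-size of at most $e^{C\sqrt\tau}y_{\min}/L$. The constant $C$ depends only on the network. Since $y_{\min}=e^{-\Theta(\tau)}$, this gives the exact exponential order of the admissible range. The range does not involve the strong convexity constant, and its order can be computed in advance.

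## I. Introduction

Many tasks in resource allocation, estimation and learning require $n$ agents to agree on a decision, although agent $j$ knows only its own cost $f_j$. The agents exchange messages over a network in order to solve

$$\min_z\ F(z)=\frac1n\sum_{j=1}^n f_j(z).\tag{1}$$

On a directed network, a standard tool is push-sum, or ratio consensus [2], in which each node corrects the imbalance of the network by dividing its state by an auxiliary weight. Combining it with gradient tracking gives the linearly convergent methods ADD-OPT [3] and Push-DIGing [4]. Small weights are known to worsen the guarantees of push-sum methods [5], [6].

Ratio consensus itself tolerates bounded time-varying delays [7], [8]. So do the asynchronous tracking methods of [9], [10], which mix the decision variables with row-stochastic weights and come with sufficient step-size conditions. Makridis et al. [1] combined delayed ratio consensus with ADD-OPT. Their main theorem gives a step-size range in which the resulting method, R-ADD-OPT, converges linearly under *constant* delays. The later analysis in [11] also assumes constant delays. From simulations, the authors of [1] conjecture convergence under bounded time-varying delays, in a range limited by that of the largest constant delay. They leave the proof of such a range open.

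Exact worst-case rates of gradient tracking have recently been obtained without delays [12], and matching bounds are known for stochastic Push-Pull on periodic digraphs [13]. We know of no step-size condition under time-varying delays that has been matched by a divergence result. Table I summarizes the comparison.

**Table I. Linearly convergent gradient tracking methods on digraphs.**

| Algorithm | Delays | Step-size condition |
|---|---|---|
| ADD-OPT [3], Push-DIGing [4] | none | sufficient |
| Asynchronous tracking [9], [10] | time-varying | sufficient |
| R-ADD-OPT [1], DTAC-ADDOPT [11] | constant | sufficient |
| **R-ADD-OPT and DTAC-ADDOPT, this paper** | time-varying | sufficient, and sharp in the exponent on every network |

In this paper we prove convergence under time-varying delays and show that the admissible range ends at $y_{\min}e^{O(\sqrt\tau)}/L$. The local costs need not be convex. The difficulty is that varying delays can make the weights exponentially small and the mixing exponentially slow. Bounding the two effects separately gives the wrong power of $y_{\min}$. Our main tool is an overlap inequality that controls them jointly. For the converse, we construct periodic delays that starve one node of messages until its gradient tracker grows enough to drive the whole network away from the optimum.

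## II. Preliminaries

### A. Notation

The decision variable lies in a Euclidean space with norm $|\cdot|$. Bold letters denote vectors indexed by nodes. We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\wedge$ for the entrywise minimum, and $\rho(\cdot)$ for the spectral radius. Time intervals consist of integers.

The positive constants $c,C$ depend only on the weight matrix $P$ below and may change between occurrences. We write $X\lesssim Y$ if $X\le e^{C\sqrt\tau}Y$. We write $O^*(X)$ for a quantity of norm at most $\tau^C|X|$.

### B. Network Model

The network is a digraph on $n\ge2$ nodes with a column-stochastic matrix $P=(p_{ji})$. We have $p_{ji}>0$ exactly when $i=j$ or there is a link $i\to j$. Put $p_j=p_{jj}$ and $\bar p=\max_jp_j$, and let $\omega$ be the smallest positive entry of $P$.

The message sent on link $i\to j$ at time $s$ arrives at time $s+1+\tau_s^{ji}$. Self-loops have no delay. A choice of all the delays is a *schedule*. It is *order-preserving* if no message overtakes an earlier one on the same link.

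### C. Ratio Consensus under Time-Varying Delays

Let $\mathcal A_k^j$ be the set of pairs $(i,s)$ such that the message sent by $i$ at time $s$ arrives at $j$ at time $k$. As in [7], the weights obey

$$y_{k+1}^j=p_jy_k^j+\sum_{(i,s)\in\mathcal A_{k+1}^j}p_{ji}y_s^i,\qquad y_0^j=1.\tag{2}$$

We define $y_{\min}$ as the infimum of $y_k^j$ over all nodes, times and schedules with delays at most $\tau$. It depends only on $P$ and $\tau$.

### D. Assumptions

**Assumption 1 (Connectivity).** The digraph is strongly connected. In particular, $\bar p<1$.

**Assumption 2 (Smoothness).** Each $f_j$ has an $L$-Lipschitz gradient.

**Assumption 3 (Strong convexity).** The average $F$ is $\mu$-strongly convex, with minimizer $z^*$.

**Assumption 4 (Bounded delays).** The delays are arbitrary elements of $\{0,\dots,\tau\}$, where $\tau\ge1$. We put $b=\tau+1$.

These assumptions are weaker than those of [1], where the delays are constant and every $f_j$ is strongly convex.

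## III. Gradient Tracking over Networks with Time-Varying Delays

### A. The R-ADD-OPT Algorithm

In its simplest form, the algorithm runs (2) together with

$$\begin{aligned}
x_{k+1}^j&=p_jx_k^j+\sum_{(i,s)\in\mathcal A_{k+1}^j}p_{ji}x_s^i-\alpha w_k^j,\qquad z_k^j=x_k^j/y_k^j,\\
w_{k+1}^j&=p_jw_k^j+\sum_{(i,s)\in\mathcal A_{k+1}^j}p_{ji}w_s^i+\nabla f_j(z_{k+1}^j)-\nabla f_j(z_k^j).
\end{aligned}\tag{3}$$

The value $x_0^j$ is arbitrary, and $w_0^j=\nabla f_j(z_0^j)$. The published descriptions differ in how the term with $\alpha$ enters. We cover all of them through the following matrix form.

### B. Digraph Augmentation

Following [1], [7], add virtual nodes $(j,r)$, $1\le r\le\tau$, which hold what will reach the actual node $j=(j,0)$ in $r$ steps. The column-stochastic matrix $\Xi_k$ keeps the fraction $p_i$ at node $i$, sends the fraction $p_{ji}$ to $(j,\tau_k^{ji})$, and moves the content of $(j,r)$ to $(j,r-1)$. With all virtual entries initially zero, the algorithm is

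$$\hat{\mathbf x}_{k+1}=\Xi_k\hat{\mathbf x}_k-\alpha D_k\hat{\mathbf w}_k,\qquad
\hat{\mathbf y}_{k+1}=\Xi_k\hat{\mathbf y}_k,\qquad
\hat{\mathbf w}_{k+1}=\Xi_k\hat{\mathbf w}_k+\nabla\hat{\mathbf f}_{k+1}-\nabla\hat{\mathbf f}_k.\tag{4}$$

Here $\nabla\hat{\mathbf f}_k$ equals $\nabla f_j(z_k^j)$ at actual nodes and zero elsewhere. Let $J=\operatorname{diag}(I_n,0)$. There are three versions:

1. $D_k=I$ gives the matrix form analyzed in [1].
2. $D_k=J$ gives (3), which is the node-level update of [11].
3. $D_k=J+B_k$ gives the node-level update printed in [1]. The matrix $B_k$ has ones at the positive entries of the first $n$ columns of $\Xi_k$ and zeros elsewhere.

In each case $J\le D_k\le I+\Xi_k/\omega$ entrywise, and the diagonal of $D_k$ at actual nodes is a constant $d\in\{1,2\}$.

Let $\Phi_{k,t}=\Xi_{k-1}\cdots\Xi_t$, with $\Phi_{t,t}=I$. A *flow* started at time $t$ is a sequence $\mathbf q_k=\Phi_{k,t}\mathbf q_t$ of probability vectors. Its *age* at time $k$ is $k-t$. A flow is the law of a particle that chooses links according to $P$ and travels with the messages. One example is $\boldsymbol\pi_k=\hat{\mathbf y}_k/n$.

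A particle follows a given shortest path to $j$ with probability at least $\omega^n$, and it then arrives within $nb$ steps. Thus every flow satisfies

$$q_{k+1}^j\ge p_jq_k^j,\qquad \sum_{s=k}^{k+nb}q_s^j\ge\omega^n,\qquad q_{k+nb}^j\ge\omega^{n+nb}.\tag{5}$$

For $\mathbf a\ge0$, $k>s$ and an actual node $j$, we also have

$$[\Phi_{k,s+1}D_s\mathbf a]_j\le(2/\omega)[\Phi_{k,s}\mathbf a]_j.\tag{6}$$

To see this, use $D_s\le I+\Xi_s/\omega$ and compare two particles placed in the same state at times $s$ and $s+1$. The first reaches an actual node one step earlier. With probability at least $\omega$ it takes the self-loop, and from then on it has the law of the second.

## IV. Convergence Analysis

We first compute $y_{\min}$ by dynamic programming. Set $u_s^j(i)=0$ for $s<0$, let $u_0^j(i)$ be the indicator of $i=j$, and define for $s\ge1$

$$u_s^j(i)=p_iu_{s-1}^j(i)+\sum_{l\ne i}p_{li}\min_{0\le r\le\tau}u_{s-1-r}^j(l).\tag{7}$$

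By induction, $u_s^j(i)$ is the least probability, over all schedules, that a particle at $i$ is at $j$ exactly $s$ steps later. For a given target node and time, choosing the minimizing delays attains these values for all starting points at once.

Put $M_s^j=\max_iu_s^j(i)$ and $M_s=\min_jM_s^j$. Taking $r=0$ shows that both are nonincreasing in $s$. Denote their limits by $M_\infty^j$ and $\varphi$. The recursion gives

$$u_s^j(i)=0\ \ (i\ne j,\ s\le\tau),\qquad u_s^j(j)=p_j^s\ \ (0\le s\le2\tau),\qquad M_{2\tau}\le\tau\bar p^{\,\tau-1}M_\tau.\tag{8}$$

The last bound follows from $u_s^j(i)\le\bar p\,u_{s-1}^j(i)+p_j^{s-1}$ for $i\ne j$ and $\tau<s\le2\tau$. Since $y_{\min}=\inf_{j,s\ge0}\sum_iu_s^j(i)$, relations (5) and (8) yield

$$\varphi\le y_{\min}\le n\varphi,\qquad \omega^{n+nb}\le\varphi\le\bar p^{\,\tau}.\tag{9}$$

The lemmas below are proved in the Appendix. Except in Lemma 3, we assume $\tau\ge\tau_0$, where $\tau_0$ is large enough in terms of $P$.

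**Lemma 1 (Computing the smallest weight).** There is an integer $N_0\in[2\tau,C\tau]$ such that $M_\infty^j/2\le u_s^j(i)\le2M_\infty^j$ for all $i,j$ and $s\ge N_0$. Consequently $\varphi\le M_{N_0}\le2\varphi$, and every flow of age at least $N_0+\tau$ has mass at least $\varphi/2$ at each actual node.

Thus $O(\tau)$ steps of (7) determine $y_{\min}$ within a factor $2n$. The next lemma is the central estimate.

**Lemma 2 (Overlap inequality).** There is an integer $N\in[b,C\tau]$ such that, under every schedule, any two flows started at a common time $t$ satisfy

$$\|\mathbf q_{t+N}\wedge\lambda\mathbf q'_{t+N}\|_1\ge\eta\sqrt{\lambda\nu}\qquad\text{for all }1\le\lambda\le1/\nu,\tag{10}$$

with $\nu=\varphi$ and $\eta=e^{-C\sqrt\tau}$.

The case $\lambda=1$ bounds the mixing time by roughly $\varphi^{-1/2}$. Larger values of $\lambda$ show that a disturbance disappears faster when it is concentrated on small weights. The following lemma converts this into a step-size range. Its proof uses small-gain estimates in exponentially weighted norms, as in [4], and tracks excess mass in the spirit of Lovász and Simonovits [14].

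**Lemma 3 (Step-size for convergence).** Fix a schedule, an integer $N\ge b$ and numbers $\nu,\eta\in(0,1]$. Suppose that (10) holds for all pairs of flows, and that $y_k^j\ge\nu$ for all $j$ and all large $k$. Put

$$H=\frac{N\ln(e/\nu)}{\eta\sqrt\nu}.$$

If $0<\alpha L\le c/(bH^2\ln(eH))$, then $\max_j|z_k^j-z^*|=O(e^{-c\alpha\mu k/b})$ as $k\to\infty$. For $D_k=I$, the bound improves to $O(e^{-c\alpha\mu k})$.

**Lemma 4 (Step-size for divergence).** Let $f_j(z)=Lz^2/2$ and $x_0^j=1$ for all $j$. There are a step-size with $0<\alpha L\lesssim\varphi$ and a periodic order-preserving schedule for which the iterates of every node are unbounded.

Let $\alpha^*$ be the supremum of the numbers $a$ such that, for every $\alpha\in(0,a)$, the iterates converge to $z^*$ for all admissible costs, initial points and schedules.

**Theorem 1.** *Let Assumptions 1–4 hold, and consider any of the three versions of (4). There are constants $c,C,\tau_0$, depending only on $P$, with the following properties.*

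*(a) If $0<\alpha\le e^{-C\sqrt\tau}y_{\min}/L$, then for every schedule and initial point,*

$$\max_j|z_k^j-z^*|=O\big(e^{-c\alpha\mu k/\tau}\big)\qquad(k\to\infty).$$

*For $D_k=I$, the bound improves to $O(e^{-c\alpha\mu k})$.*

*(b) If $\tau\ge\tau_0$, the algorithm diverges for some $0<\alpha\le e^{C\sqrt\tau}y_{\min}/L$. This occurs with identical quadratic costs and a periodic order-preserving schedule.*

*In particular, on every strongly connected network, as $\tau\to\infty$,*

$$\ln(L\alpha^*)=\ln y_{\min}+O(\sqrt\tau),\qquad \ln y_{\min}=-\Theta(\tau).$$

*Proof.* Let $\tau\ge\tau_0$. By Lemma 2 and (9), Lemma 3 applies to every schedule with $\nu=\varphi$. Since $N$ and $\ln(1/\varphi)$ are $O(\tau)$, we have $bH^2\ln(eH)\lesssim1/\varphi$. This proves (a) for $\tau\ge\tau_0$. A schedule with a smaller delay bound is also admissible for $\tau_0$, so adjusting $c$ and $C$ covers the remaining values. Part (b) follows from Lemma 4 and (9). ∎

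Lemma 3 also allows a comparison with constant delays. A crude polynomial bound suffices for this purpose.

**Corollary 1.** For constant delays bounded by $\tau$, the algorithm converges linearly whenever $0<\alpha L\le c\tau^{-9}$. Hence, on every network and for all large $\tau$, some step-size gives convergence under every constant delay pattern but divergence under a time-varying one with the same bound.

## V. Examples

We use the weights of [1], in which each node divides its mass equally among itself and its out-neighbors.

On a directed ring, all positive entries of $P$ equal $1/2$, and (9) gives $y_{\min}\ge2^{-n(\tau+2)}$. If the distance from $i$ to $j$ is $h$, then $u_s^j(i)=0$ for $s<hb$. The link leaving $j$ therefore contributes nothing to (7) while $s<nb$. Taking $r=0$ on the other links gives $u_s^j(i)\le\binom sh2^{-s}$ for such $s$. With $s=n\tau$ we obtain $y_{\min}\le(n\tau+1)^{n-1}2^{-n\tau}$.

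On the complete digraph, all entries equal $1/n$. A particle reaches $j$ within $2b$ steps with probability at least $1/n$ and can then wait there. Thus $y_{\min}\ge n^{-2b-1}$, while (8) gives $y_{\min}\le\tau n^{2-2\tau}$. Theorem 1 now yields Table II.

**Table II. Step-size thresholds for fixed $n$ and large $\tau$.**

| Network | $L\alpha^*$ |
|---|---|
| Directed ring | $2^{-n\tau+O(\sqrt\tau)}$ |
| Complete digraph | $n^{-2\tau+O(\sqrt\tau)}$ |

If every link of the ring has constant delay $\tau$, the weights fall to $2^{-\tau}$ at start-up and are averages of earlier weights thereafter. Even this transient misses the factor $n$ in the exponent of the threshold.

## VI. Conclusions

R-ADD-OPT converges linearly under arbitrary bounded time-varying delays, as conjectured in [1]. On every strongly connected network, its step-size threshold equals $y_{\min}/L$ up to a factor $e^{O(\sqrt\tau)}$. The largest constant delay is therefore far from the worst case. The result is sharp in the exponent for a fixed network. We have not optimized the dependence of the constants on the network, and they may grow rapidly with $n$. The exact size of the subexponential factor remains open.

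## Appendix

### Proof of Lemma 1

Fix $j$. Let $m_s$ be the least value of $u_t^j(l)$ over all $l$ and $t\in[s,s+\tau]$. By (7), $u_t^j(i)\ge m_s$ for all $i$ and $t\ge s$. In particular, $m_s\le M_\infty^j$.

Suppose that $m_s$ is attained at $(l,t)$. During the next $\tau$ steps of (7), bound the minimum for each link into $l$ by $m_s$, and take $r=0$ on all other links. This gives

$$M_{s+2\tau}^j\le M_{t+\tau}^j\le m_s+\epsilon M_s^j.\tag{11}$$

Here $\epsilon=(1-\omega^n)^{\lfloor\tau/n\rfloor}$ bounds the probability that the chain $P$ makes $\tau$ steps without using a link into $l$. For large $\tau$, we have $\epsilon\le\min\{1/4,e^{-c\tau}\}$.

Iterating (11) gives $M_{2h\tau}^j\le\frac43M_\infty^j+\epsilon^h$. By (9), this is at most $2M_\infty^j$ for some integer $h\ge1$ depending only on $P$. Put $N_0=2h\tau$. Then (11) also gives $m_{N_0}\ge(1-2\epsilon)M_\infty^j\ge M_\infty^j/2$. The statement about flows follows because every particle reaches an actual node within $\tau$ steps. ∎

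### An auxiliary lemma

A *cluster* is a nonempty set $S$ of actual nodes that induces a strongly connected subgraph. Single nodes are clusters. Let $\rho_S$ be the spectral radius of the principal submatrix $P[S]$.

For a flow of age at least $\tau$, let $q_t(S)$ be the probability that the particle is at a node of $S$ or on a link with both ends in $S$. For $s\le t$ and $i\in S$,

$$q_t(S)\ge c\rho_S^{\,t-s}q_s(S),\tag{12}$$

$$\omega^nq_s(S)\le q_t(S)+\sum_{r=s}^tq_r^i,\tag{13}$$

$$q_t(S)\le\min\Big\{\sum_{l\in S}\sum_{r=t}^{t+\tau}q_r^l,\ \sum_{l\in S}\sum_{r=t-\tau}^{t}q_r^l\Big\}.\tag{14}$$

For (12), weight the mass in $S$ by a positive left Perron vector of $P[S]$, giving each message the weight of its destination. In one step, the weighted mass retains at least a fraction $\rho_S$ of its value. For (13), a particle that follows a shortest path to $i$ inside $S$ either arrives by time $t$ or is still in $S$. Inequality (14) follows from the delay bound.

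**Lemma 5 (Intervals of small mass).** Let a flow have age at least $N_0+\tau$ at time $t_0$. Suppose that $q_t^j\le\theta$ on $[t_0,t_0+\ell]$, where $0\le\ell\le(n+1)b$.

(a) If $\ell\le\tau$, then $\varphi\lesssim\theta p_j^\ell$.

(b) If $\ell>\tau$, there is a cluster $S'$ with $q_{t_0}(S')\lesssim\theta$ and $\varphi\lesssim\theta p_j^\tau\rho_{S'}^{\,\ell-\tau}$.

*Proof.* The case $\ell=0$ follows from Lemma 1, so let $\ell\ge1$. Put $T=t_0+\ell$ and $T_i=T-b\operatorname{dist}(i,j)$. Call a message sent to $l$ at time $s$ *early* if $s+b\le T_l$. Call a particle *alive* if it travels in an early message, or is at a node $i$ at a time $t\le T_i$.

A particle alive at $t_0$ visits $j$ during $[t_0,T]$ with probability at least $\omega^n$. The mass alive at $t_0$ is therefore at most $(\ell+1)\omega^{-n}\theta\lesssim\theta$.

Now reschedule all messages that have not arrived by $t_0$. Deliver early messages as soon as possible after $t_0$, and all others as late as possible. This leaves the masses at nodes and on links at time $t_0$ unchanged. Since $T_l\le T_i+b$ on each link $i\to l$, a particle that is not alive never becomes alive. In particular, it is not at $j$ at time $T$.

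From time $t_0+1$ on, all alive mass is at actual nodes and evolves by matrices $A_t$ obtained by deleting entries of $P$. The entry $p_{li}$, $l\ne i$, is kept if $t+b\le T_l$. The entry $p_i$ is kept if $t+1\le T_i$. Thus $A_t\le A_{t_0}$, and for $T-\tau\le t<T$ only the entry $p_j$ remains. By Lemma 1, the mass at $j$ at time $T$ is still at least $\varphi/2$. This proves (a), and for $\ell>\tau$ it gives

$$\varphi\lesssim\theta p_j^\tau\|A_{t_0}^{\ell-\tau-1}\|_1\lesssim\theta p_j^\tau\rho(A_{t_0})^{\ell-\tau}.$$

Here we used $\|A_{t_0}^m\|_1\le C(m+1)^n\rho(A_{t_0})^m$. The constant is uniform because $A_{t_0}$ ranges over finitely many matrices, each with spectral radius at least $p_j$.

The spectral radius of $A_{t_0}$ is attained on an irreducible diagonal block, with node set $S'$. Either $S'=\{i\}$ and $t_0+1\le T_i$, or every $l\in S'$ has a kept incoming link and so satisfies $t_0+b\le T_l$. In both cases the block equals $P[S']$, and all mass counted in $q_{t_0}(S')$ is alive. This proves (b). ∎

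### Proof of Lemma 2

Take $N=N_0+2\tau+2^nnb$. Let $\theta$ be the left side of (10), which is positive by Lemma 1, and put $\theta'=\theta/\lambda$. The overlap $\|\mathbf q_s\wedge\lambda\mathbf q'_s\|_1$ is nondecreasing in $s$, because $\Xi_s$ is column-stochastic. Hence

$$q_s^i\le\theta\quad\text{or}\quad q_s'^{\,i}\le\theta'\qquad\text{for all actual nodes }i\text{ and all }s\in[t,t+N].\tag{15}$$

It suffices to deduce from (15) that

$$\max\{\theta,\theta'\}\gtrsim1\qquad\text{or}\qquad\theta\theta'\gtrsim\varphi.\tag{16}$$

Indeed, either alternative gives $\theta\gtrsim\sqrt{\lambda\varphi}$. We prove the following claim for any positive $\theta,\theta'$ satisfying (15).

*Claim.* Suppose that $q'_{t_1}(S)\le\theta'$ for a cluster $S$ and a time $t_1\in[t+N_0+\tau+nb,\ t+N-\tau]$. Then either (16) holds, or there are a cluster $S'$ and a time $t_0\in[t_1-nb,t_1]$ with $\rho_{S'}>\rho_S$ and $q_{t_0}(S')\lesssim\theta$.

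The claim implies (16) as follows. Start with a single node and $t_1=t+N-\tau$, exchanging the two flows and their thresholds if necessary. Whenever the second alternative occurs, enlarge $\theta$ by $e^{C\sqrt\tau}$, which preserves (15). Then exchange the roles of the flows and apply the claim to $(S',t_0)$. The spectral radius increases each time, so there are fewer than $2^n$ applications. All times remain in the allowed interval, and the total enlargement is $e^{O(\sqrt\tau)}$.

To prove the claim, choose $j\in S$ with the smallest self-weight, and write $p=p_j\le\rho_S$. By (5), there is $t_0\in[t_1-nb,t_1]$ with $q_{t_0}'^{\,j}\ge a:=\omega^n/(nb+1)$. Set

$$h=\lceil\sqrt\tau\rceil,\qquad m_1=\lfloor(t_1-t_0)/h\rfloor,\qquad K=2\omega^{-n},\qquad\vartheta=C_1\tau\theta'p^{-\tau-h},$$

where $C_1$ is a large constant. Note that $m_1=O(\sqrt\tau)$, so $K^{m_1}\lesssim1$.

*Case 1: $a\le\vartheta K^{m_1}$.* Then $p^\tau\lesssim\theta'$. If $\theta'\ge a$, (16) holds. Otherwise let $\ell\le\tau$ be the largest integer with $ap^\ell>\theta'$. Whether or not $\ell=\tau$, we have $p^\ell\lesssim\theta'$. On $[t_0,t_0+\ell]$, (5) gives $q_s'^{\,j}>\theta'$, so (15) gives $q_s^j\le\theta$. Lemma 5(a) yields $\varphi\lesssim\theta\theta'$.

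*Case 2: $a>\vartheta K^{m_1}$.* Put $s_m=t_0+mh$ and $a_m=q'_{s_m}(S)$. We have $a_0>\vartheta K^{m_1}$, whereas (12) gives $a_{m_1}\le C\theta'p^{-h}<\vartheta$. Let $m\ge0$ be the first index with $a_{m+1}<\vartheta K^{m_1-m-1}$. Then $m<m_1$ and

$$a_0,\dots,a_m\ge\vartheta,\qquad a_{m+1}<a_m/K,\qquad a_{m+1}\lesssim\theta'p^{-\tau}.\tag{17}$$

We first show that $\mathbf q$ has little mass in $S$ at time $s_{m+1}$. By (13) and (17), every $i\in S$ satisfies $q_r'^{\,i}\ge\vartheta/(K(h+1))$ at some $r\in[s_m,s_{m+1}]$. By (5) and the choice of $\vartheta$, it follows that $q_s'^{\,i}>\theta'$ throughout $[s_{m+1},s_{m+1}+\tau]$. On this interval, (15) gives $q_s^i\le\theta$ for all $i\in S$. By (14), $q_{s_{m+1}}(S)\le nb\theta$.

Next we carry this bound backward. Let $0\le k\le m$. Since $a_k\ge\vartheta$, (14) provides $i\in S$ and $r\in[s_k-\tau,s_k]$ with $q_r'^{\,i}\ge\vartheta/(nb)$. Thus $q_s'^{\,i}>\theta'$, and hence $q_s^i\le\theta$, throughout $[s_k,s_{k+1}]$. Applying (13) to $\mathbf q$ gives

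$$q_{s_k}(S)\le\omega^{-n}\big(q_{s_{k+1}}(S)+(h+1)\theta\big).$$

There are $O(\sqrt\tau)$ such steps, so $q_{s_k}(S)\lesssim\theta$ for all $k\le m+1$. For $s\in[s_k,s_{k+1}]$, (5) gives $q_s^j\le p^{-h}q_{s_{k+1}}(S)$. Altogether,

$$q_s^j\lesssim\theta\quad\text{on }[t_0,t_0+\ell],\qquad\ell=s_{m+1}+\tau-t_0>\tau.$$

By (12) and (17), $ca\rho_S^{\,\ell-\tau}\le a_{m+1}\lesssim\theta'p^{-\tau}$. Therefore $p^\tau\rho_S^{\,\ell-\tau}\lesssim\theta'$. Let $S'$ be the cluster given by Lemma 5(b). If $\rho_{S'}\le\rho_S$, then $\varphi\lesssim\theta\theta'$. Otherwise the second alternative of the claim holds. ∎

### Proof of Lemma 3

*Step 1: mixing estimates.* Put $\Lambda=\ln(e/\nu)$. Consider a vector whose positive part has mass $E$ and whose negative part has mass at least $\lambda E$, with $1\le\lambda\le1/\nu$. Applying (10) to its normalized parts shows that its positive mass is at most $E(1-\eta\sqrt{\lambda\nu})$ after $N$ steps. Positive mass never increases. As long as the condition on the two parts persists, $m$ steps therefore multiply the positive mass by at most $e^{1-\Lambda\sqrt\lambda\,m/H}$. With $\lambda=1$ we obtain

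$$\|\Phi_{t+m,t}\mathbf a\|_1\le e^{1-\Lambda m/H}\|\mathbf a\|_1\qquad\text{if }\mathbf 1^\top\mathbf a=0.\tag{18}$$

Choose $k_0$ so that $y_k^j\ge\nu$ for $k\ge k_0$. For such $k$, any flow of age $m\in[1,H]$ satisfies

$$q_k^j\le C(H/m)^2y_k^j.\tag{19}$$

To prove this, put $\lambda=(H/m)^2$. If $\lambda>1/\nu$, use $q_k^j\le1$. Otherwise consider $\mathbf q-(1+\lambda)\boldsymbol\pi$. Its positive mass is always at most $1$, and its negative mass is always at least $\lambda$. After $m$ steps its positive mass is at most $e^{1-\Lambda}=\nu$, which gives (19).

Define $\Pi_s=I-\boldsymbol\pi_s\mathbf 1^\top$ and $\Psi_{k,s}=\Phi_{k,s+1}\Pi_{s+1}D_s$. For a probability vector $\mathbf a$, (6) gives $|[\Psi_{k,s}\mathbf a]_j|\le C([\Phi_{k,s}\mathbf a]_j+y_k^j)$. For any $\mathbf a$, (18) gives $\|\Psi_{k,s}\mathbf a\|_1\le Ce^{-\Lambda(k-s)/H}\|\mathbf a\|_1$. Also, $\nu^{-1}e^{-\Lambda m/H}\le e^{-m/H}$ for $m\ge H$. Hence, for $k\ge k_0$, $t\le s<k$ and $m=k-t$,

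$$\frac{|[\Psi_{k,s}\boldsymbol\pi_s]_j|}{y_k^j}\le Ce^{-(k-s)/H},\qquad
\frac{|[\Psi_{k,s}(\Phi_{s,t}\mathbf e_i-\boldsymbol\pi_s)]_j|}{y_k^j}\le
\begin{cases}C(H/m)^2,&m\le H,\\ Ce^{-m/H},&m>H.\end{cases}\tag{20}$$

*Step 2: consensus and tracking errors.* Define

$$\bar x_k=\tfrac1n\mathbf 1^\top\hat{\mathbf x}_k,\qquad\bar g_k=\tfrac1n\sum_j\nabla f_j(z_k^j),\qquad G_k=\nabla F(\bar x_k),\qquad\delta_k=\max_j|z_k^j-\bar x_k|.$$

Then $|\bar g_k-G_k|\le L\delta_k$. Let $\Delta_k^i=\nabla f_i(z_k^i)-\nabla f_i(z_{k-1}^i)$, with $\Delta_0^i=\nabla f_i(z_0^i)$, and put $\Delta_k=\max_i|\Delta_k^i|$. Unrolling (4) gives

$$\begin{aligned}
\hat{\mathbf w}_s&=\hat{\mathbf y}_s\bar g_s+\sum_{t\le s}\sum_i(\Phi_{s,t}\mathbf e_i-\boldsymbol\pi_s)\Delta_t^i,\\
\hat{\mathbf x}_k-\hat{\mathbf y}_k\bar x_k&=\Phi_{k,0}\Pi_0\hat{\mathbf x}_0-\alpha\sum_{s<k}\Psi_{k,s}\hat{\mathbf w}_s.
\end{aligned}\tag{21}$$

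Put $\gamma_k=\mathbf 1^\top D_k\boldsymbol\pi_k\le C$, and define $\xi_k$ by

$$\bar x_{k+1}=\bar x_k-\alpha(\gamma_kG_k+\xi_k).\tag{22}$$

Fix $\varrho\in[1,e^{1/(2H)}]$ and a horizon $K$. For a sequence $a$, let $\|a\|^2=\sum_{k=0}^K\varrho^{2k}|a_k|^2$. Below, $C_0$ denotes finite quantities that may depend on the run but not on $K$. They absorb the initial terms and the times before $k_0$.

Substitute the first identity of (21) into the second. A lag $m=k-t$ occurs for $m$ values of $s$. The two kernels in (20) therefore have weighted sums at most $CH$ and $CH^2\ln(eH)$, respectively. Young's convolution inequality gives the first bound below. The second follows in the same way from (18) and (21), and the third from smoothness and (22):

$$\begin{aligned}
\|\delta\|&\le C_0+C\alpha\big(H\|G\|+HL\|\delta\|+H^2\ln(eH)\|\Delta\|\big),\\
\|\xi\|&\le CL\|\delta\|+CH\|\Delta\|,\\
\|\Delta\|&\le C_0+CL\big(\|\delta\|+\alpha\|G\|+\alpha\|\xi\|\big).
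\end{aligned}$$

Put $\varepsilon=\alpha LH^2\ln(eH)$ and $X=L\|\delta\|+\|\Delta\|$. These bounds give $X\le C_0+C\varepsilon X+C\alpha LH\|G\|$. For small $\varepsilon$, we conclude that

$$X\le C_0+C\alpha LH\|G\|,\qquad\|\xi\|\le C_0+C\varepsilon\|G\|.\tag{23}$$

*Step 3: descent.* Let $V_k=F(\bar x_k)-F(z^*)$, so that $0\le V_k\le|G_k|^2/(2\mu)$. Smoothness and (22) give

$$V_{k+1}\le V_k-\alpha\gamma_k|G_k|^2+\alpha|G_k||\xi_k|+C\alpha^2L(|G_k|^2+|\xi_k|^2).$$

Multiply by $\varrho^{2k}/\alpha$ and sum. Using $1-\varrho^{-2}\le2\ln\varrho$ and (23), we obtain

$$W:=\sum_{k=0}^K\varrho^{2k}\gamma_k|G_k|^2\le C_0+\Big(\frac{\ln\varrho}{\alpha\mu}+C\varepsilon\Big)\|G\|^2.\tag{24}$$

A particle is at an actual node at least once in any $b$ consecutive times. Since $D_s\ge J$, it follows that $\sum_{s=k-\tau}^k\gamma_s\ge1$ for $k\ge\tau$. Therefore

$$|G_k|^2\le2\sum_{s=k-\tau}^k\gamma_s\big(|G_s|^2+|G_k-G_s|^2\big).$$

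By (22), $|G_k-G_s|\le C\alpha L\sum_{r=s}^{k-1}(|G_r|+|\xi_r|)$. Since $H\ge b$, we have $\varrho^{2\tau}\le e$, and summation gives

$$\|G\|^2\le C_0+CbW+Cb^3\alpha^2L^2(\|G\|^2+\|\xi\|^2).$$

Here $b^3\alpha^2L^2\le\varepsilon^2$. Take $\varepsilon\le c/b$ and $\ln\varrho=c\alpha\mu/b$ with $c$ small. This choice satisfies $\ln\varrho\le1/(2H)$. By (23) and (24), $\|G\|^2\le C_0+\frac12\|G\|^2$.

Thus $\|G\|$ and $\|\delta\|$ are bounded uniformly in $K$, and $|z_k^j-z^*|\le\delta_k+|G_k|/\mu=O(\varrho^{-k})$. If $D_k=I$, then $\gamma_k=1$, and (24) directly permits $\ln\varrho=c\alpha\mu$. ∎

### Proof of Lemma 4

Put $\beta=\alpha L$ and $\hat{\mathbf v}_k=\alpha\hat{\mathbf w}_k$. Extending $\mathbf z_k$ by zero to virtual nodes, the algorithm becomes

$$\hat{\mathbf x}_{k+1}=\Xi_k\hat{\mathbf x}_k-D_k\hat{\mathbf v}_k,\qquad
\hat{\mathbf v}_{k+1}=\Xi_k\hat{\mathbf v}_k+\beta\mathbf z_{k+1}-\beta\mathbf z_k,\tag{25}$$

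and $\mathbf 1^\top\hat{\mathbf v}_k=\beta\mathbf 1^\top\mathbf z_k$. Let $\boldsymbol\pi^\circ$ be the stationary distribution of $P$. Since $P$ is primitive, $\|P^k-\boldsymbol\pi^\circ\mathbf 1^\top\|_1\le Ce^{-ck}$.

*Step 1: the schedule.* Fix $\epsilon\in(0,1/2)$ with $\omega^\epsilon>\bar p^{\,1-\epsilon}$. Put $m=\lfloor\epsilon\tau\rfloor$ and $E=e^{A\sqrt\tau}$, where the constant $A$ is chosen in Step 3.

Follow $M_s$ along $s=\tau,\tau+m,\tau+2m,\dots$ until $s\ge N_0$. This takes $O(1)$ steps. By (8), for large $\tau$ at least one of them decreases $M_s$ by a factor of $E^3$ or more. Let the last such step end at $T$. By Lemma 1,

$$\tau+m\le T\le C\tau,\qquad M_{T-m}\ge E^3M_T,\qquad\varphi\le M_T\le2E^C\varphi.\tag{26}$$

Choose $j$ with $M_T^j=M_T$, and write $p=p_j$. The schedule starts with $4\tau^2$ delay-free steps and then repeats a round of length $R=T+4\tau^2$. With time measured from the start of a round, the rules are as follows.

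- A message sent before $T-\tau$ takes the smallest delay that is optimal in (7) for the target $(j,T)$. By (8), it arrives by time $T-\tau$.
- Messages to $j$ sent during $[T-\tau,T]$ arrive at time $T+1$.
- Messages to other nodes sent during $[T-\tau,T-m-1]$ arrive at time $T-m$.
- All remaining messages have zero delay.

The earliest minimizer over a sliding window never moves backward, so the schedule is order-preserving. By (8), all choices made before $T$ are optimal for $(j,T)$. Node $j$ receives no message during $[T-\tau+1,T]$.

*Step 2: the weights and the step-size.* Each round starts with $\mathbf y=n\boldsymbol\pi^\circ+O(e^{-c\tau^2})$ and no message in transit. Thus $y_T^j=y^\circ/\chi$, where

$$y^\circ=n\sum_i\pi_i^\circ u_T^j(i)\in[cM_T,nM_T],\qquad\chi=1+O(e^{-c\tau^2}).$$

Set

$$r=\lfloor A\sqrt\tau/\ln(1/p)\rfloor,\qquad\beta=y^\circ p^{1/2-r}/d.$$

Then $cEM_T\le\beta\le CEM_T$. By (9) and (26), $e^{-C\tau}\le\beta\lesssim\varphi$. We claim that throughout the round

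$$y_k^l\ge E\beta\qquad\text{unless }l=j\text{ and }T-m<k\le T.\tag{27}$$

For $k\le T-m$, this follows from $y_k^l\ge cM_k$ and (26). For later times, apply Lemma 5(a) to the flow $\boldsymbol\pi$. It shows that every node has weight $\gtrsim\varphi\bar p^{-(\tau-m)}$ at some time in $[T-\tau,T-m-1]$. The messages it sends then arrive at time $T-m$, or at time $T+1$ if they go to $j$.

By (5) and the choice of $\epsilon$, each node $l\ne j$ therefore has weight at least $\varphi e^{c\tau}$ on $[T-m,T+1]$. The same holds for $j$ at time $T+1$. The subsequent delay-free steps preserve $\mathbf y\ge\varphi e^{c\tau}\boldsymbol\pi^\circ$. Since $E\beta\lesssim\varphi$, this proves (27).

*Step 3: growth at the starved node.* Call a state *settled with amplitude $a\ne0$* if its virtual entries vanish and

$$\|\mathbf x-a\mathbf y\|_1\le\tau^{C_*}\beta|a|,\qquad\|\mathbf v-\beta a\mathbf y\|_1\le\tau^{C_*}\beta^2|a|.\tag{28}$$

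The constant $C_*$ is fixed in Step 5. Suppose that a round starts in such a state. Let $Z$ and $U$ be the maxima of $\max_l|z_k^l-a|$ and $\|\hat{\mathbf v}_k-\beta a\hat{\mathbf y}_k\|_1$ over $0\le k\le T-m$. Unrolling (25), and using (6) and (27), gives

$$U=O^*(\beta^2a)+O^*(\beta Z),\qquad Z=O^*(\beta a)+O^*\big(U/(E\beta)\big).$$

Since $E$ grows faster than every power of $\tau$, we get $Z=O^*(\beta a)$ and $U=O^*(\beta^2a)$. In particular, $v_{T-m}^j=\beta a\,y_{T-m}^j(1+o(1))$, where $o(1)$ refers to $\tau\to\infty$.

Let $T-m\le k<T$. No message reaches $j$ at time $k$ or $k+1$. In all three versions, a gradient correction made in transit arrives with its message or one step after it. Hence

$$y_{k+1}^j=py_k^j,\qquad z_{k+1}^j=z_k^j-\frac{d\,v_k^j}{y_{k+1}^j},\qquad v_{k+1}^j=p\big(1-\chi p^{\,i-r-1/2}\big)v_k^j,$$

where $i=T-k-1\in[0,m-1]$. For large $\tau$ we have $r<m-1$.

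The factors in parentheses with $i>r$ have product at least $c$. Those with $i\le r$ have product of modulus at least $c\prod_{i=0}^rp^{\,i-r-1/2}=cp^{-(r+1)^2/2}$. Consequently,

$$|v_T^j|\ge c\beta y_T^j\,p^{-(r+1)^2/2}|a|\ge c\varphi^2\exp\Big(\frac{A^2\tau}{2\ln(1/\omega)}\Big)|a|.$$

By (9), we can fix $A$, depending only on $P$, so that $|v_T^j|\ge e^\tau|a|$ for large $\tau$.

The ratios $|v_{k+1}^j/v_k^j|$ are below one while $i>r$, and they increase as $i$ decreases from $r$. The last ratio is at least $cE$. The maximum of $|v_k^j|$ on $[T-m,T-1]$ is therefore attained at an endpoint, and it is $O(|v_T^j|/E)$. Summing $\beta(z_{k+1}^j-z_k^j)=v_{k+1}^j-pv_k^j$ gives

$$V:=\beta z_T^j=v_T^j(1+o(1)),\qquad\beta z_k^j=O^*(V/E)\quad(T-m\le k<T).\tag{29}$$

*Step 4: the effect on the average.* View (25) as a linear system with inputs $\beta z_k^l$. Over one round, its state is bounded by $CR^2$ times the largest initial entry or input. Let $X=\max_{0\le k\le R}(\|\hat{\mathbf x}_k\|_1+\|\hat{\mathbf v}_k\|_1)$. By (27)–(29), the initial state and all inputs other than $\beta z_T^j=V$ are $O^*((X+|V|)/E)$.

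All messages sent from time $T$ until the end of the round have zero delay, so $D_k$ is then a fixed matrix $D^\circ$. The response to the single input $V$ is

$$\mathbf v_T=V\mathbf e_j,\qquad\mathbf v_{T+i}=V(P^i-P^{i-1})\mathbf e_j\quad(i\ge1),$$

and its $\mathbf x$-component has norm at most $CR|V|$. It follows that $X\le CR|V|$ for large $\tau$, and that all other contributions to the state are $o(|V|)$. Summing the first equation of (25) gives

$$\mathbf 1^\top\hat{\mathbf x}_R=-V\,\mathbf 1^\top D^\circ P^{R-T-1}\mathbf e_j+o(|V|),$$

where vectors on actual nodes are padded with zeros. Since $D^\circ\ge J$, the coefficient of $-V$ is at least one. Thus $a'=\mathbf 1^\top\hat{\mathbf x}_R/n$ satisfies

$$|a'|\ge|V|/(2n)\ge2|a|,\qquad X\le CR|a'|.\tag{30}$$

*Step 5: the state settles again.* After $O(\tau)$ of the final delay-free steps, the virtual entries vanish and all weights exceed $c$. By (30), $\mathbf z_k=O^*(a')$ from then on. We apply (25) over three successive stretches of $\tau^2$ steps, using $P^{\tau^2}=\boldsymbol\pi^\circ\mathbf 1^\top+O(\beta^2)$ and $\mathbf 1^\top\mathbf v_k=\beta\mathbf 1^\top\mathbf z_k$. Each of the following bounds holds until the end of the round.

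1. After the first stretch, the equation for $\mathbf v$ gives $\mathbf v_k=O^*(\beta a')$.
2. After the second, the equation for $\mathbf x$ gives $\mathbf x_k=a'\mathbf y_k+O^*(\beta a')$. Hence $z_k^l=a'+O^*(\beta a')$.
3. After the third, the equation for $\mathbf v$ gives $\mathbf v_k=\beta a'\mathbf y_k+O^*(\beta^2a')$.

The exponents in these bounds come only from (30) and do not depend on $C_*$. We can therefore fix $C_*$, and then $\tau_0$, so that the round ends in a settled state with amplitude $a'$.

During the initial delay-free stretch, all weights exceed $c$ and $\beta$ is exponentially small. Hence (25) gives $\mathbf x_k=O^*(1)$, $\mathbf v_k=O^*(\beta)$ and $\mathbf 1^\top\mathbf x_k/n=1+o(1)$. The same three estimates show that the first round starts in a settled state. The amplitude at least doubles in modulus in every round, so by (28) all nodes have unbounded iterates. ∎

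### Proof of Corollary 1

We couple two particles by a standard random-walk coupling; see [15]. Each reaches node $1$ in expected time $O(\tau)$. From then on, let them make identical excursions away from that node. Since the delays are constant, corresponding excursions have equal durations, with mean $O(\tau)$.

At each visit to node $1$, the number of self-loops taken is geometric. Couple the two numbers so that $(0,1)$ and $(1,0)$ each have probability $p_1(1-p_1)$, and so that they agree otherwise. The difference between corresponding departure times is then a lazy symmetric simple random walk, whose starting point has expected modulus $O(\tau)$. Once it hits zero, let the particles move together.

With probability at least $1/2$, this happens within $C\tau^2$ visits and $C\tau^3$ time steps. Hence (10) holds for every $\nu\in(0,1]$ with $N=\lceil C\tau^3\rceil$ and $\eta=1/2$.

It follows that $\boldsymbol\pi_k$ converges to the stationary distribution of the augmented chain. Before normalization, this distribution has mass $\pi_j^\circ$ at node $j$ and mass $\tau^{ji}p_{ji}\pi_i^\circ$ on link $i\to j$. Its total mass is at most $b$, so $y_k^j\ge c/\tau$ for large $k$. Lemma 3 applies with $\nu=c/\tau$, and $bH^2\ln(eH)\le C\tau^9$. The last assertion follows from Theorem 1(b) and (9). ∎
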